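\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\DA}{\mathcal D(G_\gamma)}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}
\newcommand{\toP}{\stackrel{p}{\longrightarrow}}

\title{A general estimator for the right endpoint\\
{\large with an optimal limit law in the irregular case}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a negative extreme value index $\gamma$, Fraga Alves, Neves and Ros\'ario found the limit law of an endpoint estimator that exceeds the sample maximum and uses no estimate of $\gamma$. Its bias dominates its random error. We study an estimator with the same two features and obtain, under weaker conditions, a limit law centred at the endpoint, at a faster rate for every $\gamma<0$. For $\gamma<-1/2$ this limit has the least second moment available to any estimator, even one that knows a Weibull parent up to location. A single formula gives asymptotically exact confidence bounds for all $\gamma<0$. We also determine what is possible with no second order condition. The optimal limit can be attained on the entire domain of attraction if and only if $\gamma<-1$. Yet for each $\varepsilon>0$, one estimator attains it up to an event of probability $\varepsilon$ on every domain with $\gamma<0$.
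\end{abstract}

{\small\noindent\textbf{KEY WORDS AND PHRASES:} Extreme value theory, Endpoint, Integrated likelihood, Poisson process, Regular variation}

\section{Introduction}

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of an i.i.d.\ sample with distribution function (d.f.) $F$. By the extreme value theorem, a non-degenerate limit of the linearly normalized maximum is of the type $G_\gamma(x)=\exp\{-(1+\gamma x)^{-1/\gamma}\}$. One then writes $F\in\DA$ and calls $\gamma$ the extreme value index (EVI). Put $U(t):=F^{\leftarrow}(1-1/t)$ and let $x^F:=U(\infty)$ be the right endpoint. For $\gamma<0$, we have $F\in\DA$ exactly when $x^F<\infty$ and
\[
q(t):=x^F-U(t)
\]
is regularly varying with index $\gamma$ (de Haan and Ferreira, 2006, Chapter 1). The sample maximum misses $x^F$ by an amount of order $q(n)$. Throughout, $k=k_n$ is an intermediate sequence: $k\to\infty$ and $k/n\to0$.

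Fraga Alves and Neves (2014) introduced
\[
\hat x^F:=X_{n,n}+X_{n-k,n}-\frac1{\log2}\sum_{i=0}^{k-1}\log\Bigl(1+\frac1{k+i}\Bigr)X_{n-k-i,n}.
\]
The main theorem of Fraga Alves, Neves and Ros\'ario (2014), henceforth FNR, concerns $\gamma<0$. It assumes a second order condition with scale $a_0\sim|\gamma|q$ and rate $A_0$, and that $\sqrt kA_0(n/k)$ converges. It gives a non-degenerate limit for
\begin{equation}\label{FNR}
k^{\min(-\gamma,1/2)}\Bigl(\frac{\hat x^F-x^F}{a_0(n/k)}-h(\gamma)\Bigr),\qquad h(\gamma)=\frac1\gamma\Bigl(\frac{2^{-\gamma}-1}{\gamma\log2}+1\Bigr)>0 .
\end{equation}
The error of $\hat x^F$ is therefore of order $q(n/k)$, which is larger than $q(n)$.

Better rates are known. For $\gamma>-1/2$, likelihood and moment estimators have error of order $q(n/k)/\sqrt k$ (Hall, 1982; Dekkers et al., 1989; Drees et al., 2004). Smith (1987) and Peng and Qi (2009) treat likelihood estimation for $-1<\gamma<-1/2$. The closest work is that of Wang et al.\ (2019), whose penalized likelihood estimator has a limit law for every $\gamma<0$. Confidence intervals of length of order $q(n)$ go back to de Haan (1981). In location models of \emph{known} shape, Pitman (1939) and Bayes estimators are asymptotically optimal in irregular cases (Ibragimov and Has'minskii, 1981), and the limit experiment is a Poisson process (Janssen and Reiss, 1988; Marohn, 1991). Hall and Wang (2005) use Bayesian likelihoods for the endpoint. Dombry et al.\ (2023) give semi-parametric posterior asymptotics for $\gamma>-1/2$.

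We integrate the likelihood instead of maximizing it. The resulting rates, and the normal limits for $\gamma\ge-1/2$, are those of likelihood theory and are not claimed as new. To our knowledge, three things are new. First, for $\gamma<-1/2$ the optimal limit law of the known-shape problem is attained with $\gamma$ and $F$ unknown. Second, the same confidence bounds are asymptotically exact, and shrink at the rate of the estimator, in the regular, boundary and irregular cases. Third, we determine when the optimal limit can be attained under $F\in\DA$ alone, and how closely it can be approached otherwise.

Section \ref{SecFrame} defines the estimator and states the conditions. Section \ref{SecMain} contains the results and Section \ref{SecEnd} some closing remarks. The proofs are in the Appendix.

\section{Semi-parametric framework and the estimator}\label{SecFrame}

Write $\beta:=-\gamma>0$ and $\alpha:=1/\beta$. The excesses $Y_j:=X_{n-j+1,n}-X_{n-k,n}$, $j\le k$, resemble a sample from a Generalized Pareto density $\alpha\tau(1-\tau y)^{\alpha-1}$, $0<y<1/\tau$. Integrating that likelihood against $d\alpha/\alpha$ leaves a multiple of
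\[
L(\tau):=\Bigl(\frac{\tau}{S(\tau)}\Bigr)^ke^{S(\tau)},\qquad S(\tau):=-\sum_{j=1}^k\log(1-\tau Y_j),\qquad 0<\tau<1/Y_1 .
\]
This is integrable if $k\ge2$ and $Y_2<Y_1$, an event whose probability tends to one. On that event define the estimator and, for $0<p<1$, the confidence bound
\begin{equation}\label{Est}
\tilde x:=X_{n-k,n}+\frac{\int_0^{1/Y_1}L(\tau)\,d\tau}{\int_0^{1/Y_1}\tau L(\tau)\,d\tau},\qquad \tilde x(p):=X_{n-k,n}+\frac1{\tau_p},
\end{equation}
where $\int_{\tau_p}^{1/Y_1}L=p\int_0^{1/Y_1}L$. Both exceed $X_{n,n}$, are location and scale equivariant, and involve no estimate of the EVI. Off that event set both equal to $X_{n,n}$. The function $L$ is also proportional to the profile likelihood. The idea of averaging $\tau$ against it is due to Zhang and Stephens (2009), who use a data-driven weight in the parametric model.

The second order condition, when needed, is that for some $\rho\le0$ and some function $A(t)\to0$ of constant sign,
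\begin{equation}\label{SO}
\lim_{t\to\infty}\frac{\log q(tx)-\log q(t)-\gamma\log x}{A(t)}=\frac{x^\rho-1}{\rho},\qquad x>0,
\end{equation}
the limit being $\log x$ if $\rho=0$. Put $A_n:=A(n/k)$.

\medskip\noindent\textbf{Condition (K).} If $\gamma<-1$, nothing is required. If $-1\le\gamma<0$, then \eqref{SO} holds and
\[
\begin{array}{ll}
\sqrt k\,A_n\to\lambda\in\mathbb R&\text{if }\gamma>-1/2,\\
\sqrt{k/\log k}\,A_n\to0&\text{if }\gamma=-1/2,\\
k^{1+\gamma}A_n\to0&\text{if }-1<\gamma<-1/2,\\
k^{\varepsilon}A_n\to0\ \text{ for some }\varepsilon>0\quad&\text{if }\gamma=-1.
\end{array}
\]

\begin{rem}
The hypotheses of FNR imply (K). They include
\[
\frac{U(tx)-U(t)}{a_0(t)}=\frac{x^\gamma-1}\gamma+A_0(t)\{\Psi(x)+o(1)\},\qquad 0<x\le\infty,
\]
with $\Psi(x)=(x^{\gamma+\rho}-1)/(\gamma+\rho)$ if $\rho<0$ and $\Psi(x)=\gamma^{-1}x^\gamma\log x$ if $\rho=0$. Subtraction gives $q(tx)/a_0(t)=-x^\gamma/\gamma+A_0(t)\{\Psi(\infty)-\Psi(x)+o(1)\}$. Hence \eqref{SO} holds with $A=\gamma\rho A_0/(\gamma+\rho)$ or $A=A_0$ respectively, and $\sqrt kA_n$ converges.
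\end{rem}

\section{Endpoint estimation and confidence bounds}\label{SecMain}

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process and put $d_j:=\Gamma_j^\beta$. These are the joint limits of $(x^F-X_{n-j+1,n})/q(n)$. With the endpoint unknown, only the gaps $g_j:=d_j-d_1$ are observed. Define
\[
\mu:=E(d_1\mid g_2,g_3,\dots),\qquad R_\gamma:=\mu-d_1 .
\]
Thus $R_\gamma$ is the Weibull limit $-d_1$ of the maximum, centred at its conditional mean given all the gaps.

\begin{prop}\label{PropR}
If $-1/2\le\gamma<0$, then $R_\gamma=0$ a.s. If $\gamma<-1/2$, then
\[
\Lambda(z):=\lim_{M\to\infty}\Lambda_M(z),\qquad \Lambda_M(z):=e^{-\alpha zM^{\alpha-1}}\prod_{d_j\le M}\Bigl(1+\frac z{d_j}\Bigr)^{\alpha-1},\qquad z>-d_1,
\]
exists a.s.\ and is positive and integrable, and $\pi(x):=\Lambda(x-d_1)/\int\Lambda$, $x>0$, is the conditional density of $d_1$ given the gaps. In particular $R_\gamma=\int z\Lambda(z)\,dz/\int\Lambda(z)\,dz$, and $R_{-1}=1-\Gamma_1$.
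\end{prop}

For $\gamma>-1/2$ put
\[
J:=\frac{\gamma^2}{(1+2\gamma)(1+\gamma)^2},\qquad \nu:=\frac{-\rho}{(1-\rho)(1+\gamma)(1+\gamma-\rho)} .
\]

\begin{thm}\label{ThmMain}
Let $F\in\DA$ with $\gamma<0$, and let the intermediate sequence $k$ satisfy (K). Then
\[
\frac{\tilde x-x^F}{r_n}\tod
\begin{cases}
N(\lambda\nu/J,\,1/J),& r_n:=q(n/k)/\sqrt k,\quad\text{if }\gamma>-1/2,\\
N(0,1),& r_n:=q(n/k)/\sqrt{k\log k},\quad\text{if }\gamma=-1/2,\\
R_\gamma,& r_n:=q(n),\quad\text{if }\gamma<-1/2 .
\end{cases}
\]
\end{thm}

There is no counterpart of $h(\gamma)$. Moreover $r_n=o\bigl(a_0(n/k)k^{-\min(-\gamma,1/2)}\bigr)$ for every $\gamma<0$. So the whole error of $\tilde x$ is negligible even against the random part of the error in \eqref{FNR}.

\begin{cor}\label{CorCI}
Under the conditions of Theorem \ref{ThmMain}, with $\lambda=0$ if $\gamma>-1/2$, for each $p\in(0,1)$
\[
P\{x^F\le\tilde x(p)\}\to p\qquad\text{and}\qquad\tilde x(p)-x^F=O_p(r_n).
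\]
\end{cor}

The limit $R_\gamma$ cannot be improved. In the next theorem the estimators may use the whole sample and the true value of $\gamma$. The Weibull d.f.\ in it satisfies \eqref{SO} with $\rho=-1$, and $q(n)\sim n^{-\beta}$.

\begin{thm}\label{ThmOpt}
Let $\gamma<-1/2$. Let $\theta$ be uniform on $(0,1)$ and, given $\theta$, let the sample have d.f.\ $\exp\{-(\theta-x)^\alpha\}$, $x<\theta$. For any estimators $T_n$, every subsequential limit in distribution $V$ of $n^\beta(T_n-\theta)$ in $[-\infty,\infty]$ satisfies
\[
EV^2\ge ER_\gamma^2,
\]
with equality only if $V$ is distributed as $R_\gamma$. In particular this holds if $n^\beta(T_n-\theta)\tod V$ for every fixed $\theta$.
\end{thm}

\begin{rem}\label{RemPen}
The proof writes $V=\Theta-d_1$ and shows $EV^2=ER_\gamma^2+E(\Theta-\mu)^2$. In the limit experiment, maximizing the likelihood penalized by the factor $\theta-X_{n,n}$ means taking for $\Theta$ a stationary point of $x\pi(x)$. We show that such a point a.s.\ differs from $\mu$ unless $\gamma=-1$, so this method is strictly worse than $\tilde x$ for all other $\gamma<-1/2$. As we recall it, the limit in Wang et al.\ (2019) has this form. We have not re-derived it, and Theorem \ref{ThmOpt} covers their estimator in any case.
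\end{rem}

We now drop the second order condition. For $\gamma\ge-1/2$ we have $R_\gamma=0$, so attaining the limit $R_\gamma$ means having an error of smaller order than that of the sample maximum.

\begin{thm}\label{ThmAll}
\begin{enumerate}
\item For every $\varepsilon>0$ there are location and scale equivariant estimators $T_n$, depending on $\varepsilon$ only, such that for every $\gamma<0$ and every $F\in\DA$,
\[
\frac{T_n-x^F}{q(n)}\tod R_\gamma^\varepsilon ,
\]
where $R^\varepsilon_\gamma$ is a function of $(d_j)$ with $P(R_\gamma^\varepsilon\ne R_\gamma)\le\varepsilon$.
\item Fix $\gamma<0$. Estimators $T_n$, possibly depending on $\gamma$, with $(T_n-x^F)/q(n)\tod R_\gamma$ for every $F\in\DA$ exist if and only if $\gamma<-1$.
\end{enumerate}
\end{thm}

\section{Concluding remarks}\label{SecEnd}

\begin{itemize}
\item The estimator and the bounds in \eqref{Est} can be used without knowing on which side of $-1/2$ or $-1$ the EVI lies.
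\item For $\gamma<-1/2$ the limit does not depend on $k$. The choice $k=\lfloor\log n\rfloor$ attains it whenever \eqref{SO} holds with $\rho<0$. For $\gamma<-1$ every intermediate sequence does.
\item For $-1/2\le\gamma<0$, the rate of the sample maximum can be beaten on the entire domain of attraction with limiting probability $1-\varepsilon$, but not with limiting probability one.
\item The results are asymptotic, for fixed $F$, and optimality refers to the limit law. We do not treat $\gamma=0$ or finite sample behaviour. Unlike $\tilde x$, the estimator of Theorem \ref{ThmAll}(1) uses an estimate of the EVI, and its constants are not explicit.
\end{itemize}

\section{APPENDIX: Proofs}

Let $\phi(x):=x-\log(1+x)$, $x>-1$. It is convex and non-negative, and $\phi(x)/x^2=\int_0^1v(1+vx)^{-1}dv$ is decreasing. Positive constants $c,C$ may change from line to line, and ``w.h.p.'' means with probability tending to one.

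\subsection{The limit law}

Let $\beta>1/2$, that is, $\alpha<2$. The $d_j$ form a Poisson process with intensity $\alpha x^{\alpha-1}$, and
\[
\log\Lambda_M(z)=zZ^{(M)}-(\alpha-1)\sum_{d_j\le M}\phi(z/d_j),\qquad Z^{(M)}:=(\alpha-1)\sum_{d_j\le M}d_j^{-1}-\alpha M^{\alpha-1}.
\]
For $M\ge1$, $Z^{(M)}-Z^{(1)}$ is a compensated Poisson integral. It is a martingale bounded in $L^2$, since $\int_1^\infty x^{\alpha-3}dx<\infty$. So $Z^{(M)}\to Z$ a.s.\ for some $Z$. As $\sum d_j^{-2}<\infty$, the limit
\begin{equation}\label{Lam}
\log\Lambda(z)=zZ-(\alpha-1)\sum_{j\ge1}\phi(z/d_j)
\end{equation}
exists locally uniformly on $(-d_1,\infty)$. The variance of $Z-Z^{(M)}$ and the mean of $\sum_{d_j>M}d_j^{-2}$ are $O(M^{\alpha-2})$. Hence, for fixed $z_0$ and large $M$,
\begin{equation}\label{Trunc}
E\sup_{|z|\le z_0,\ z>-d_1}|\log\Lambda(z)-\log\Lambda_M(z)|\le CM^{\alpha/2-1},
\end{equation}
with $C$ locally bounded in $\alpha\in(0,2)$.

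\begin{lem}\label{LemCond}
Let $\beta>1/2$. Let $0<W_n\toP d_1$, and let $\pi_n$ be a conditional density of $W_n$ given some $\sigma$-field. Suppose that for some random $c_n>0$, $c_n\pi_n(x)\toP\Lambda(x-d_1)$ uniformly on compact subsets of $(0,\infty)$. Then $\int\Lambda<\infty$ a.s.\ and $\|\pi_n-\pi\|_1\toP0$.
\end{lem}

\begin{proof}
Let $\pi_n^M$ and $\pi^M$ be the normalized restrictions of $\pi_n$ and $\Lambda(\cdot-d_1)$ to $[1/M,M]$. Then $\|\pi_n^M-\pi^M\|_1\toP0$ and $E\|\pi_n-\pi^M_n\|_1\le2P(W_n\notin[1/M,M])$. Therefore
\[
\limsup_nE\|\pi_n-\pi^M\|_1\le\epsilon_M:=2P(d_1\notin[1/M,M]).
\]
It follows that $E\|\pi^M-\pi^{M'}\|_1\le2\epsilon_M$ for $M'>M$. On $\{\int\Lambda=\infty\}$ this norm tends to $2$ as $M'\to\infty$. That event thus has probability at most $\epsilon_M$ for all $M$, and is null. Hence $\pi^M\to\pi$ in $L^1$, and the display gives the result.
\end{proof}

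\noindent\textbf{Proof of Proposition \ref{PropR}:}
We have $K^\beta-g_K=d_1+(K^\beta-\Gamma_K^\beta)$. If $\beta<1/2$, the last bracket is $O_p(K^{\beta-1/2})$. If $\beta=1/2$, it equals $(K-\Gamma_K)/(2\sqrt K)$ up to a term of $L^1$ norm at most $K^{-1/2}$. Along $K=4^i$ the variables $(K-\Gamma_K)/\sqrt K$ are centred with covariances $2^{-|i-i'|}$, so their averages tend to zero in $L^2$. In both cases $d_1$ is a limit in probability of functions of the gaps, and $R_\gamma=0$.

For every $\beta$, $(d_1,\dots,d_K)$ has density $\alpha^Ke^{-d_K^\alpha}\prod_{j\le K}d_j^{\alpha-1}$. So, given $g_2,\dots,g_K$, the density of $d_1$ is
\begin{equation}\label{piK}
\pi_K(x)\propto e^{-(x+g_K)^\alpha}\prod_{j=1}^K(x+g_j)^{\alpha-1},\qquad x>0.
\end{equation}
If $\beta>1/2$, then $\pi_K(d_1+z)/\pi_K(d_1)=\Lambda_{d_K}(z)\exp\{O(d_K^{\alpha-2})\}\to\Lambda(z)$ locally uniformly. Lemma \ref{LemCond} gives $\int\Lambda<\infty$ and $\|\pi_K-\pi\|_1\toP0$. Martingale convergence identifies $\pi$ as the conditional density given all the gaps. \qed

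\subsection{The estimator and the confidence bounds}

Assume the conditions of Theorem \ref{ThmMain}. We may take $X_{n-j+1,n}=U(\Gamma_{n+1}/\Gamma_j)$. Put
\[
D_j:=x^F-X_{n-j+1,n},\quad \xi_j:=\frac{D_{k+1}}{D_j}-1,\quad x_j:=\frac{\Gamma_{k+1}}{\Gamma_j},\quad \sigma:=\frac{r_n}{q(n/k)} .
\]
Sums involving $\xi_j$ or $x_j$ run over $j\le k$. The $x_j$ are distributed as the order statistics of $k$ standard Pareto variables, and $\xi_1\ge\dots\ge\xi_k\ge0$. By regular variation, a.s.,
\[
D_j/q(n)\to d_j,\qquad D_{k+1}\sim q(n/k),\qquad \xi_1\to\infty,\qquad \xi_j/\xi_1\to d_1/d_j .
\]

Potter's inequalities (de Haan and Ferreira, 2006, Proposition B.1.9) give, for any $\delta>0$ and eventually, $(1-\delta)x_j^{\beta-\delta}\le1+\xi_j\le(1+\delta)x_j^{\beta+\delta}$ for all $j\le k$. Let $\xi$ have tail $P(\xi>y)=(1+y)^{-\alpha}$. The law of large numbers, followed by $\delta\downarrow0$, yields
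\begin{equation}\label{LLN}
k^{-1}\sum w(\xi_j)\toP Ew(\xi)
\end{equation}
for continuous increasing $w\ge0$ on $[0,\infty)$ with $w(y)=O(y^{a})$ at infinity for some $a<\alpha$. The same inequalities give $\log(1/\sigma)=O(\log k)$ and, if $\beta>1/2$, for each $\beta'<\beta$ a.s.
\begin{equation}\label{Dom}
\sigma\xi_j\to1/d_j,\qquad \max_{j\le k}\,j^{\beta'}\sigma(1+\xi_j)=O(1).
\end{equation}

Under \eqref{SO}, $|A|$ is regularly varying. Also, for each $\delta>0$, the difference between the quotient in \eqref{SO} and its limit is $o(1)x^\delta$, uniformly in $x\ge1$ (Drees' inequality; de Haan and Ferreira, 2006, Theorem B.2.18). So for $\beta\le1$, uniformly in $j\le k$,
\begin{equation}\label{Del}
1+\xi_j=x_j^\beta e^{-\Delta_j},\qquad \Delta_j=A_n\Bigl\{\frac{x_j^\rho-1}\rho+o(1)x_j^\delta\Bigr\}.
\end{equation}
By (K), $k^\varepsilon A_n\to0$ for some $\varepsilon>0$. Hence $\max_j|\Delta_j|\to0$, and likewise $\sigma\sim k^{-\beta}$ if $1/2<\beta\le1$.

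Now substitute $\tau=(1-s)/D_{k+1}$, $-1/\xi_1<s<1$. Then
\begin{equation}\label{Subst}
X_{n-k,n}+\frac1\tau=x^F+D_{k+1}\frac s{1-s},\qquad 1-\tau Y_j=\frac{1+s\xi_j}{1+\xi_j}.
\end{equation}
Define
\[
H(s):=\sum\log(1+s\xi_j),\quad B(s):=\sum\phi(s\xi_j),\quad b:=\frac{H(1)}k,\quad Z_n:=\Bigl(\frac1b-1\Bigr)\sum\xi_j-k .
\]
By \eqref{LLN}, $b\toP\beta$. Since $S(\tau)=kb-H(s)$, the function $\ell(s):=\log\{L(\tau)/L(1/D_{k+1})\}$ is
\begin{align}
\ell(s)&=-H(s)+k\log(1-s)-k\log\{1-H(s)/(kb)\}\label{l1}\\
&=(1/b-1)H(s)-ks+\mathcal E(s)\label{l2}\\
&=sZ_n-(1/b-1)B(s)+\mathcal E(s),\label{l3}
\end{align}
where $\mathcal E(s):=k\phi(-H(s)/(kb))-k\phi(-s)$. Set $e^{\ell}:=0$ outside $(-1/\xi_1,1)$.

\begin{lem}\label{LemScore}
If $\beta<1/2$, then $\sigma Z_n\tod N(\lambda\nu,J)$. If $\beta=1/2$, then $\sigma Z_n\tod N(0,1)$. If $\beta>1/2$, then $\sigma Z_n\toP Z$.
\end{lem}

\begin{proof}
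If $\beta>1$, then \eqref{Dom} gives $k\sigma\to0$ and $\sigma Z_n\toP(\alpha-1)\sum_{j\ge1}1/d_j=Z$. If $\beta=1$, then \eqref{Del} gives
\begin{equation}\label{One}
b-1=O_p(k^{-1/2}+|A_n|),\qquad \sum\xi_j=O_p(k\log k),
\end{equation}
so $\sigma Z_n\toP-1=Z$.

Let $\beta<1$. Denote by $b^0$ and $Z_n^0$ the versions of $b$ and $Z_n$ with $\xi_j$ replaced by $\xi_j^0:=x_j^\beta-1$. By \eqref{Del} and the law of large numbers,
\[
b-b^0=-A_n\frac{1+o_p(1)}{1-\rho},\qquad \frac1k\sum(\xi_j-\xi_j^0)=-A_n\frac{1+o_p(1)}{(1-\beta)(1-\beta-\rho)}.
\]
As $E\xi=\beta/(1-\beta)$, this gives $Z_n-Z_n^0=kA_n(\nu+o_p(1))$, with $\nu$ given by the same formula for all $\beta<1$. By (K), $k\sigma A_n$ tends to $\lambda$ if $\beta<1/2$ and to $0$ otherwise. Next,
\[
Z_n^0=(\alpha-1)\sum\Bigl(x_j^\beta-\frac1{1-\beta}\Bigr)-\frac{1+o_p(1)}{1-\beta}\sum(\log x_j-1).
\]
For $\beta<1/2$ the central limit theorem applies, with variance $(1-2\beta)^{-1}-(1-\beta)^{-2}=J$. For $\beta\ge1/2$ the second sum is $O_p(\sqrt k)=o_p(1/\sigma)$. If $\beta=1/2$, then $\alpha-1=1$ and the summands $x_j^{1/2}$ have tail $y^{-2}$, with truncated second moment $2\log y$. So the first sum divided by $\sqrt{k\log k}$ is asymptotically standard normal. If $1/2<\beta<1$, we use $\Gamma_{k+1}/k=1+O_p(k^{-1/2})$ and $\sum_{j\le k}1/d_j=O(k^{1-\beta})$ to get
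\[
k^{-\beta}Z_n^0=(\alpha-1)\Bigl(\frac{\Gamma_{k+1}}k\Bigr)^\beta\sum_{j\le k}\frac1{d_j}-\alpha k^{1-\beta}+o_p(1)=Z^{(d_k)}+o_p(1)\toP Z.\qedhere
\]
\end{proof}

Put $J:=1$ when $\beta=1/2$, and $\kappa:=(1-\beta)^{-2}-1$ when $\beta<1$. For $\beta<1/2$ one has $(\alpha-1)E\xi^2=2\beta/(1-2\beta)=J+\kappa$. Let $I_M:=[-M,M]$ if $\beta\le1/2$, and $I_M:=[-d_1+1/M,M]$ if $\beta>1/2$.

\begin{lem}\label{LemLocal}
Uniformly in $z\in I_M$, we have $\ell(\sigma z)=z\sigma Z_n-Jz^2/2+o_p(1)$ if $\beta\le1/2$, and $\ell(\sigma z)=\log\Lambda(z)+o_p(1)$ if $\beta>1/2$.
\end{lem}

\begin{proof}
We use \eqref{l3}. If $\beta\le1/2$, then $\sigma\xi_1\to0$ by \eqref{Del}, and Taylor's formula gives
\[
B(\sigma z)=\tfrac12z^2\sigma^2\sum\xi_j^2\,(1+o_p(1)),\qquad \mathcal E(\sigma z)=\tfrac12z^2k\sigma^2(\kappa+o_p(1)).
\]
For $\beta<1/2$, $k\sigma^2=1$ and $\sigma^2\sum\xi_j^2\toP E\xi^2$. For $\beta=1/2$, $k\sigma^2\to0$ and $\sum\xi_j^2\sim\sum x_j\sim k\log k$.

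If $\beta>1/2$, take $1/2<\beta'<\min(\beta,1)$ in \eqref{Dom}. Dominated convergence gives $B(\sigma z)\to\sum_{j\ge1}\phi(z/d_j)$ uniformly on $I_M$. Also $H(\sigma z)=O(k^{1-\beta'})=o(\sqrt k)$ and $k\sigma^2\to0$, so $\mathcal E(\sigma z)=o_p(1)$. Now apply Lemma \ref{LemScore} and \eqref{Lam}.
\end{proof}

\begin{lem}\label{LemTail}
For each $\eta>0$,
\[
\lim_{M\to\infty}\limsup_{n\to\infty}P\Bigl\{\int_{\mathbb R\setminus I_M}(1+|z|)e^{\ell(\sigma z)}dz>\eta\Bigr\}=0 .
\]
\end{lem}

\begin{proof}
Fix a small $\delta>0$. Eventually $1/\xi_1<\delta$. Since $\log(1/\sigma)=O(\log k)$, a set of values of $s$ may be ignored if the integral of $e^{\ell(s)}$ over it is w.h.p.\ at most $e^{-ck}$.

\emph{Step 1: $\delta\le s<1$.} Let $m(s):=E\log(1+s\xi)$ and
\[
u_n(s):=\frac{H(1)-H(s)}{k(1-s)},\qquad u(s):=\frac{m(1)-m(s)}{1-s},
\]
extended to $s=1$ by continuity. The functions $H/k$ and $u_n$ are monotone, the latter by concavity of $H$. By \eqref{LLN} they converge pointwise on $[0,1]$ to the continuous functions $m$ and $u>0$, hence uniformly. By \eqref{l1}, $\ell/k\toP-m-\log(u/\beta)$ uniformly.

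The variable $Y:=\xi/(1+\xi)$ has density $p_0(y)=\alpha(1-y)^{\alpha-1}$. For $s<1$ let $p_s$ be the Generalized Pareto density with $\tau=1-s$ and with $1/(m(1)-m(s))$ in place of $\alpha$. Let $p_1$ be the exponential density with mean $u(1)=EY$. Direct calculation gives
\[
-m(s)-\log(u(s)/\beta)=E\log\{p_s(Y)/p_0(Y)\}.
\]
By Jensen's inequality this is negative for $0<s\le1$. Hence $\ell\le-ck$ on $[\delta,1)$ w.h.p.

\emph{Step 2: $s<0$ and $H(s)<-\delta k$.} Let $\Pi:=\prod_{j=2}^k(1-\xi_j/\xi_1)^{-1}$. Then
\begin{equation}\label{Pi}
\log\Pi\le(1-\xi_2/\xi_1)^{-1}\sum\xi_j/\xi_1=o(k),
\end{equation}
because $\xi_j$ decreases in $j$, $\xi_j/\xi_1\to d_1/d_j$, and $d_j\to\infty$. For $s<0$ we have $e^{-H(s)}\le\Pi/(1+s\xi_1)\le\Pi H'(s)/\xi_1$. By \eqref{l1} and the substitution $y=-H(s)$, the integral of $e^\ell$ over the present set is at most
\[
\frac{e^{k/\xi_1}\Pi}{\xi_1}\int_{\delta k}^\infty\Bigl(1+\frac y{kb}\Bigr)^{-k}dy\le e^{o_p(k)}(1+\delta/b)^{-k}.
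\]

It remains to treat $\mathcal C:=\{s\le\delta:H(s)\ge-\delta k\}$. Below, $C$ does not depend on $\delta$.

\emph{Step 3: $s\in\mathcal C$, $\beta<1$.} W.h.p.\ $|H|\le C\delta k$ on $\mathcal C$. Moreover
\[
H(s)^2\le s^2\Bigl(\sum\xi_j\Bigr)^2+2\delta kB(s).
\]
For $s\ge0$ this follows from $0\le H\le s\sum\xi_j$, and for $s<0$ from $|H|=|s|\sum\xi_j+B\le\delta k$. So w.h.p.\ $\mathcal E(s)\le(\kappa+C\delta)ks^2/2+C\delta B(s)$ on $\mathcal C$.

Next, $B(s)\ge s^2B(\delta)/\delta^2$ and $B(\delta)/(k\delta^2)\toP E\phi(\delta\xi)/\delta^2$. As $\delta\downarrow0$ this limit increases to $E\xi^2/2\le\infty$, and $(\alpha-1)E\xi^2>\kappa$. For small $\delta$, \eqref{l3} therefore gives, w.h.p.,
\[
\ell(s)\le sZ_n-cB(s),\qquad s\in\mathcal C .
\]
By convexity, $B(\sigma z)\ge zB(\sigma M)/M$ for $z\ge M$. The limit in $n$ of $B(\sigma M)/M$ is a positive multiple of $M$ if $\beta\le1/2$. If $\beta>1/2$ it is $M^{-1}\sum_{j\ge1}\phi(M/d_j)$, which increases to $\sum_{j\ge1}1/d_j=\infty$ with $M$. As $\sigma Z_n$ is tight, $\ell(\sigma z)\le-z$ for $M\le z\le\delta/\sigma$, with limiting probability as near one as we wish when $M$ is large. If $\beta\le1/2$, the same argument covers $z\le-M$. If $\beta>1/2$, negative $z$ satisfy $|z|<1/(\sigma\xi_1)\to d_1$. There $\ell(\sigma z)\le O_p(1)$, and the part outside $I_M$ has length at most $1/M+o(1)$.

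\emph{Step 4: $s\in\mathcal C$, $\beta\ge1$.} W.h.p.\ $|H|/k\le\delta+2m(\delta)$ on $\mathcal C$, and this bound tends to zero with $\delta$. By \eqref{l2},
\begin{equation}\label{Up}
\ell(s)\le(1/b-1)H(s)-ks+CH(s)^2/k .
\end{equation}
Let $s\ge0$. If $\beta>1$, then w.h.p.\ $\ell(\sigma z)\le-cH(\sigma z)\le-cN\log(1+z\sigma\xi_N)$ for any fixed $N$. Take $cN>2$ and recall that $\sigma\xi_N\to1/d_N$. If $\beta=1$, then $|1/b-1|H(s)\le o_p(1)ks$ by \eqref{One}. Also $\log(1+y)\le Cy^{2/3}$ and \eqref{LLN} give $H(s)^2/k\le C\delta^{1/3}ks$ w.h.p. So $\ell(\sigma z)\le-k\sigma z/2$, and $k\sigma\to1$.

Let $s<0$ and $w:=-\log(1+s\xi_1)$. Then $w\le|H|\le\delta k$ and $|H|\le w+\log\Pi$, so \eqref{Up} gives
\[
\ell(s)\le(|1-1/b|+C\delta)\,w+|1-1/b|\log\Pi+k/\xi_1+C(\log\Pi)^2/k .
\]
By \eqref{Pi}, \eqref{Dom} and \eqref{One}, $\log\Pi$ is $O_p(1)$ if $\beta>1$ and $O_p(\log k)$ if $\beta=1$. In both cases the last three terms are $O_p(1)$. As $|1-1/b|\toP1-\alpha<1$, for small $\delta$ there is $c'<1$ with $e^{\ell(\sigma z)}\le O_p(1)(1+z\sigma\xi_1)^{-c'}$. The integral of this bound over $(-1/(\sigma\xi_1),-d_1+1/M)$ is $O_p(1)(1/M+o(1))^{1-c'}$.
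\end{proof}

\noindent\textbf{Proof of Theorem \ref{ThmMain}:}
Let $f_n$ be the probability density proportional to $e^{\ell(\sigma z)}$. Let $f_n^*$ be the $N(\sigma Z_n/J,1/J)$ density if $\beta\le1/2$, and $\Lambda/\int\Lambda$ if $\beta>1/2$. The latter has a finite mean because $Ed_1<\infty$. Lemmas \ref{LemScore}--\ref{LemTail} give
\begin{equation}\label{Post}
\int(1+|z|)\,|f_n(z)-f_n^*(z)|\,dz\toP0 .
\end{equation}
So the mean $\bar z$ of $f_n$ is $\sigma Z_n/J+o_p(1)$ or $R_\gamma+o_p(1)$ respectively. By \eqref{Est} and \eqref{Subst}, $\tilde x-x^F=D_{k+1}\sigma\bar z/(1-\sigma\bar z)$, and $D_{k+1}\sigma\sim r_n$. Lemma \ref{LemScore} completes the proof. \qed

\medskip\noindent\textbf{Proof of Corollary \ref{CorCI}:}
By \eqref{Subst}, $\tilde x(p)-x^F=D_{k+1}\sigma z_p/(1-\sigma z_p)$, where $z_p$ is the $p$-quantile of $f_n$. By \eqref{Post}, $z_p=O_p(1)$. Also $x^F\le\tilde x(p)$ if and only if $\int_{-\infty}^0f_n\le p$. For $\beta\le1/2$ this integral is $\Phi(-\sigma Z_n/\sqrt J)+o_p(1)$, with $\Phi$ the standard normal d.f. For $\beta>1/2$ it is $\int_0^{d_1}\pi+o_p(1)$. Its limit law is uniform on $(0,1)$, by Lemma \ref{LemScore} and Proposition \ref{PropR} respectively. \qed

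\subsection{Optimality}

Let $\mathcal Q$ be the class of smooth functions $Q$ on $(0,\infty)$ with $Q'>0$, $Q(v)=v^\beta$ for large $v$, and $Q(v)=Q(0)+v^\beta$ for small $v$. Under $P_{n,Q}$, let $\theta$ be uniform on $(0,1)$ and $X_i=\theta-Q(E_i)$, with $E_1,\dots,E_n$ i.i.d.\ standard exponential and independent of $\theta$. Given $\theta$,
\begin{equation}\label{qQ}
x^F=\theta-Q(0),\qquad q(t)=Q(-\log(1-1/t))-Q(0)\sim t^{-\beta}.
\end{equation}
Put $y_j:=n^\beta(x^F-X_{n-j+1,n})$, with $y_j:=\infty$ for $j>n$. Sequences carry the product topology. We write $R(d)$ for $R_\gamma$ as a function of $d=(d_j)$.

\begin{lem}\label{LemLoc}
Let $\beta>1/2$, $Q\in\mathcal Q$, $Q(0)=0$, and let $T_n$ be any estimators. Suppose that under $P_{n,Q}$, along a subsequence, $V_n:=n^\beta(T_n-\theta)\tod V$ in $[-\infty,\infty]$. Then $EV^2\ge ER_\gamma^2$. If equality holds, then $(y,V_n)\tod(d,R(d))$ along that subsequence.
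\end{lem}

\begin{proof}
Take $E_{j,n}=-\log(1-\Gamma_j/\Gamma_{n+1})$, so that $y_j\to d_j$ a.s. Let $f=e^l$ be the density of $e_i:=Q(E_i)$. It is smooth and positive, and equals $\alpha x^{\alpha-1}e^{-x^\alpha}$ for small and for large $x$. Hence $|l'(x)|\le C(x^{-1}+x^{\alpha-1})$ and $|l''(x)|\le C(x^{-2}+x^{\alpha-2})$. Let $\pi_n$ be the conditional density of $y_1$ given the sample. W.h.p., for all $|z|\le z_0$ with $z>-y_1$,
\[
\log\frac{\pi_n(y_1+z)}{\pi_n(y_1)}=\sum_{i=1}^n\{l(e_i+zn^{-\beta})-l(e_i)\}.
\]
Fix $M>2z_0$. The sum of the terms with $e_i\le Mn^{-\beta}$ tends to $(\alpha-1)\sum_{d_j\le M}\log(1+z/d_j)$, locally uniformly in $z>-d_1$. The other terms add up to
\[
z\,n^{-\beta}\sum_{i=1}^nl'(e_i)I_{\{e_i>Mn^{-\beta}\}}
\]
plus a remainder whose supremum over $|z|\le z_0$ has mean at most
\[
Cn^{1-2\beta}\int_{Mn^{-\beta}}^\infty(x^{-2}+x^{\alpha-2})f(x)\,dx\le CM^{\alpha-2}.
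\]
The coefficient of $z$ has mean $-n^{1-\beta}f(Mn^{-\beta})\to-\alpha M^{\alpha-1}$. Its variance is at most $n^{1-2\beta}\int_{Mn^{-\beta}}^\infty l'^2f\le CM^{\alpha-2}$. Let $n\to\infty$, then $M\to\infty$, and use \eqref{Trunc}. This verifies the hypothesis of Lemma \ref{LemCond}, so $\|\pi_n-\pi\|_1\toP0$.

The variable $\Theta_n:=V_n+y_1=n^\beta(T_n-X_{n,n})$ is a function of the sample. Hence $Ew(V_n)=E\int w(\Theta_n-x)\pi_n(x)\,dx$ for $w(v)=\min(v^2,N)$. Any subsequence has a further one along which $(y,\pi_n,\Theta_n)\tod(d,\pi,\Theta)$, with $\Theta\in[-\infty,\infty]$, and we may take $V=\Theta-d_1$. Letting $n\to\infty$ and then $N\to\infty$,
\[
EV^2=E\int(\Theta-x)^2\pi(x)\,dx=ER_\gamma^2+E(\Theta-\mu)^2 .
\]
Equality forces $\Theta=\mu$ a.s.\ in every such limit, which proves the last claim.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{ThmOpt} and Remark \ref{RemPen}:}
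The theorem is Lemma \ref{LemLoc} with $Q(v)=v^\beta$. For the remark, put $\psi(x):=1+x\pi'(x)/\pi(x)$, so that $\psi\pi=(x\pi)'$. By \eqref{Lam},
\[
\psi''(x)=-2(\alpha-1)\sum_{j\ge2}g_j(x+g_j)^{-3}.
\]
Suppose $\alpha\ne1$ and $\psi(\mu)=0$. Then $\psi(x)-\psi'(\mu)(x-\mu)$ has one strict sign for $x\ne\mu$. But its integral against $\pi$ is zero, because $x\pi(x)\to0$ as $x\downarrow0$ and along a sequence tending to infinity. This is a contradiction. \qed

\subsection{The entire domain of attraction}

\noindent\textbf{Proof of Theorem \ref{ThmAll}(1):}
We construct a continuous function of $\beta$ and the gaps, homogeneous of degree one in the gaps, that equals $\mu$ with probability at least $1-\varepsilon$. Use the same $\Gamma_j$ for all $\beta$, and write $g(\beta)$ for the sequence $(\Gamma_j^\beta-\Gamma_1^\beta)$.

Let $\mathcal G$ be the space of non-decreasing sequences with $0=g_1<g_2$. The mean $\mu_K(\beta,g)$ of \eqref{piK} is continuous on $(0,\infty)\times\mathcal G$, by dominated convergence. The variable $\mu_K(\beta,g(\beta))-d_1$ is continuous in $\beta$ and, by Jensen's inequality, locally bounded in $L^4$. So its second moment $v_K(\beta)$ is continuous. By martingale convergence, $v_K$ decreases to $v(\beta):=ER_\gamma^2$, and
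\[
v_K(\beta)-v(\beta)=E\{\mu_K(\beta,g(\beta))-\mu\}^2 .
\]

We claim that $v$ is continuous. It is upper semicontinuous, non-negative and zero on $(0,1/2]$, hence continuous at each point of $(0,1/2]$. Let $\beta_n\to\beta>1/2$. For fixed $M$ the corresponding functions $\Lambda_M$ converge a.s. By \eqref{Trunc} the functions $\Lambda$ converge in probability, locally uniformly. By Lemma \ref{LemCond} the densities $\pi$ converge in $L^1$, in probability. Since $v=\frac12E\iint(x-x')^2\pi(x)\pi(x')\,dx\,dx'$, Fatou's lemma gives $\liminf v(\beta_n)\ge v(\beta)$. This proves the claim. By Dini's theorem, $v_K-v\to0$ uniformly on compact sets.

Fix a compact interval $\mathcal B\subset(0,\infty)$. For $N\ge K\ge2$ put
\[
t_{K,N}(\beta,g):=\frac{g_N}{N^\beta}\,\mu_K\Bigl(\beta,\frac{N^\beta}{g_N}\,g\Bigr).
\]
This is continuous, and homogeneous of degree one in $g$. As $N\to\infty$, $g_N(\beta)/N^\beta\to1$ and hence $t_{K,N}(\beta,g(\beta))\to\mu_K(\beta,g(\beta))$, a.s.\ uniformly on $\mathcal B$. Also $\min_{\mathcal B}g_2(\beta)>0$ a.s. Choosing first $K$ and then $N$, we find functions $t_1,t_2,\dots$ of this form with
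\[
\sup_{\beta\in\mathcal B}P\{|t_i(\beta,g(\beta))-\mu|>2^{-i}g_2(\beta)\}\le\varepsilon2^{-i-1}.
\]
Let $[x]_a:=\max(-a,\min(x,a))$ and
\[
t_{\mathcal B}:=t_1+\sum_{i\ge1}[t_{i+1}-t_i]_{2^{1-i}g_2}.
\]
The series converges locally uniformly, so $t_{\mathcal B}$ is continuous and homogeneous. Let $\beta\in\mathcal B$. With probability at least $1-\varepsilon/2$, $|t_i-\mu|\le2^{-i}g_2$ for all $i$. Then no term is truncated, the series telescopes, and $t_{\mathcal B}=\mu$.

Take a continuous partition of unity $(w_m)_{m\in\mathbb Z}$ on $(0,\infty)$, with $w_m$ supported in $\mathcal B_m:=[2^{m-1},2^{m+1}]$, and set $t:=\sum_mw_m(\beta)t_{\mathcal B_m}$. At most two weights are non-zero at any $\beta$, so $P\{t(\beta,g(\beta))\ne\mu\}\le\varepsilon$.

Let $-\hat\beta$ be Pickands' estimator with $k=\lfloor\sqrt n\rfloor$. It is location and scale invariant, and consistent for $\gamma$ whenever $F\in\DA$ (de Haan and Ferreira, 2006, Theorem 3.3.1). Let $\hat g_j:=X_{n,n}-X_{n-j+1,n}$ for $j\le n$ and $\hat g_j:=\hat g_n$ for $j>n$. Define
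\[
T_n:=X_{n,n}+t(\hat\beta,\hat g)
\]
if $(\hat\beta,\hat g)\in(0,\infty)\times\mathcal G$, which holds w.h.p., and $T_n:=X_{n,n}$ otherwise. Homogeneity and the continuous mapping theorem give $(T_n-x^F)/q(n)\tod t(\beta,g(\beta))-d_1=:R_\gamma^\varepsilon$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{ThmAll}(2):}
For $\beta>1$ use $\tilde x$ with $k=\lfloor\sqrt n\rfloor$. Let $\beta\le1$ and suppose that $T_n$ has the stated property. Integrating over $\theta$, the convergence also holds under $P_{n,Q}$ for each $Q\in\mathcal Q$. We show that a slight change of $Q$ makes $T_n$ fail at one large sample size, and then combine infinitely many such changes.

\emph{Step 1: perturbations.} Call a smooth $\omega\ge0$ on $[0,\infty)$ \emph{$\eta$-admissible} if it has compact support, is constant near $0$, and $\Omega(u):=u^\beta+\omega(u)$ satisfies
\[
\Omega'>0,\qquad|u\Omega''(u)/\Omega'(u)-(\beta-1)|\le\eta\quad(u>0).
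\]
When $\beta>1/2$ we use only $Q$ and $\omega$ with $Q(0)=\omega(0)=0$. For large $n$,
\[
Q^{[n]}(v):=Q(v)+n^{-\beta}\omega(nv)
\]
belongs to $\mathcal Q$. With $y_j$ defined from $Q$, the density of $P_{n,Q^{[n]}}$ with respect to $P_{n,Q}$ is $\prod_{j\le n}\varrho_n(y_j)$, where
\[
\varrho_n(y)=\varrho(y)\,e^{(y^\alpha-\Omega^{-1}(y))/n},\qquad\varrho(y)=\frac{(\Omega^{-1})'(y)}{\alpha y^{\alpha-1}}\qquad(y>\omega(0)),
\]
and both vanish for $y\le\omega(0)$. These functions are uniformly bounded, and equal $1$ beyond some $y_0$. A given observation has $y\le y_0$ with probability $O(1/n)$. So the second moment of the density is at most $(1+C/n)^n\le e^C$.

\emph{Step 2: $\beta\le1/2$.} Let $\zeta$ be smooth and non-increasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\omega(u):=\zeta(u/M)$. Both $u^{1-\beta}\omega'$ and $u^{2-\beta}\omega''$ are $O(M^{-\beta})$, so $\omega$ is $\eta$-admissible for large $M$. As $R_\gamma=0$, we have $n^\beta(T_n-\theta+Q(0))\toP0$ under $P_{n,Q}$. By Step 1 and the Cauchy--Schwarz inequality, the same holds under $P_{n,Q^{[n]}}$, where the endpoint is $\theta-Q(0)-n^{-\beta}$. Thus for large $n$
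\begin{equation}\label{BadA}
P_{n,Q^{[n]}}\{T_n-x^F>n^{-\beta}/2\}\ge1/2 .
\end{equation}

\emph{Step 3: $1/2<\beta\le1$.} By Proposition \ref{PropR}, $p_*:=P(R_\gamma>0)>0$ and $P(R_\gamma=0)=0$. By the equality case of Lemma \ref{LemLoc}, $(y,V_n)\tod(d,R(d))$ under $P_{n,Q}$. Here $\varrho$ is continuous on $(0,\infty)$, so the second moment bound gives
\[
P_{n,Q^{[n]}}\{T_n>\theta\}\to E\Bigl[I_{\{R(d)>0\}}\prod_{j\ge1}\varrho(d_j)\Bigr]=P\{R(d')>0\},\qquad d_j':=\Omega(\Gamma_j).
\]
The equality is the change of intensity formula for Poisson processes. The two intensities agree beyond $y_0$ and have equal mass on $(0,y_0]$.

Take $\Omega(u)=u^\beta e^{\chi(\log u)}$ with $\chi\ge0$ smooth and compactly supported. Then
\[
u\Omega''/\Omega'-(\beta-1)=\chi'+\chi''/(\beta+\chi'),
\]
so $\omega$ is $\eta$-admissible when $\chi'$ and $\chi''$ are uniformly small. Let $\chi_0\ge0$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ off $[-2,2]$.

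If $\beta=1$, take $\chi(x)=M\chi_0(x/M^2)$. Then $R(d')=1-d_1'\to-\infty$ as $M\to\infty$.

If $\beta<1$, take $\chi(x)=\eta'\chi_0(x-M)$ with $\eta'>0$ small and fixed. Then $d_j'\ge d_j$. As $M\to\infty$ through the integers, a.s.\ $d_1'=d_1$ eventually, and
\[
\Sigma_M:=\sum_{j\ge1}\Bigl(\frac1{d_j}-\frac1{d_j'}\Bigr)\ge(1-e^{-\eta'})\sum_{|\log\Gamma_j-M|\le1}\Gamma_j^{-\beta}\to\infty .
\]
Let $\Lambda^*$ be the function $\Lambda$ built from $d'$. The ratio $\Lambda^*/\Lambda$ is the finite product $\prod_j\{(1+z/d_j')/(1+z/d_j)\}^{\alpha-1}$. It is at most $1$ for $z>0$, and at least $e^{(\alpha-1)|z|\Sigma_M}$ for $-d_1<z<0$. Hence $\int z\Lambda^*(z)\,dz\to-\infty$, and $R(d')<0$ eventually.

In both cases, for each $\eta$ there is an $\eta$-admissible $\omega$ such that for large $n$
\begin{equation}\label{BadB}
P_{n,Q^{[n]}}\{T_n>x^F\}\le p_*/2 .
\end{equation}

\emph{Step 4: a single distribution.} Start from $Q_0(v)=v^\beta$ and $n_0=v_0=1$. Given $Q_{i-1}$, take a $(1/i)$-admissible $\omega_i$ from Step 2 or Step 3, and set $Q_i:=Q_{i-1}^{[n_i]}$. Choose $n_i>n_{i-1}$ so large that \eqref{BadA}, respectively \eqref{BadB}, holds at $n=n_i$, and that $\omega_i(n_i\,\cdot)$ is supported in some $[0,v_i]$ with
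\[
v_i<v_{i-1},\qquad n_{i-1}v_i\le1/i,\qquad Q_{i-1}(v)=Q_{i-1}(0)+v^\beta\ \text{ on }(0,v_i].
\]
The limit $Q_\infty$ equals $Q_i$ on $[v_{i+1},\infty)$. It is smooth, positive and increasing, and on $[v_{i+1},v_i]$ it satisfies $|vQ_\infty''/Q_\infty'-(\beta-1)|\le1/i$. So $Q_\infty'$ is regularly varying at $0$ with index $\beta-1$. By Karamata's theorem, $Q_\infty-Q_\infty(0+)$ is regularly varying with index $\beta$. Thus the d.f.\ of $\theta-Q_\infty(E_1)$ lies in $\DA$ for every $\theta$, and the assumed convergence holds under $P_{n,Q_\infty}$. The samples of size $n_i$ built from $Q_i$ and $Q_\infty$ coincide with probability at least $1-n_iv_{i+1}\to1$.

Let $\beta\le1/2$. Since $Q_\infty\ge Q_i$, the endpoint for $Q_\infty$ is at most that for $Q_i$. Since all $\omega_i'\le0$, we have $Q_\infty'(v)\le\beta v^{\beta-1}$, and the formula for $q$ in \eqref{qQ} gives $q(n)\le(1+o(1))n^{-\beta}$. By \eqref{BadA},
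\[
\liminf_iP_{n_i,Q_\infty}\{T_{n_i}-x^F>q(n_i)/3\}\ge1/2,
\]
which contradicts convergence to $R_\gamma=0$.

Let $1/2<\beta\le1$. Then $Q_\infty(v_i)=v_i^\beta\to0$, so the endpoint is still $\theta$. By \eqref{BadB}, $\limsup_iP_{n_i,Q_\infty}\{T_{n_i}>x^F\}\le p_*/2$, whereas the assumed limit of this probability is $p_*$. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Dekkers, A.L.M., Einmahl, J.H.J. and de Haan, L. (1989). A moment estimator for the index of an extreme-value distribution. \emph{Ann. Statist.} 17, 1833--1855.
\item Dombry, C., Padoan, S.A. and Rizzelli, S. (2023). Asymptotic theory for Bayesian inference and prediction: from the ordinary to a conditional Peaks-Over-Threshold method. arXiv:2310.06720.
\item Drees, H., Ferreira, A. and de Haan, L. (2004). On maximum likelihood estimation of the extreme value index. \emph{Ann. Appl. Probab.} 14, 1179--1201.
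\item Fraga Alves, I. and Neves, C. (2014). Estimation of the finite right endpoint in the Gumbel domain. \emph{Statist. Sinica} 24, 1811--1835.
\item Fraga Alves, I., Neves, C. and Ros\'ario, P. (2014). A general estimator for the right endpoint with an application to supercentenarian women's records. arXiv:1412.3972.
\item de Haan, L. (1981). Estimation of the minimum of a function using order statistics. \emph{J. Amer. Statist. Assoc.} 76, 467--469.
\item de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.
\item Hall, P. (1982). On estimating the endpoint of a distribution. \emph{Ann. Statist.} 10, 556--568.
\item Hall, P. and Wang, J.Z. (2005). Bayesian likelihood methods for estimating the end point of a distribution. \emph{J. R. Stat. Soc. B} 67, 717--729.
\item Ibragimov, I.A. and Has'minskii, R.Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.
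\item Janssen, A. and Reiss, R.-D. (1988). Comparison of location models of Weibull type samples and extreme value processes. \emph{Probab. Theory Related Fields} 78, 273--292.
\item Marohn, F. (1991). Global sufficiency of extreme order statistics in location models of Weibull type. \emph{Probab. Theory Related Fields} 88, 261--268.
\item Peng, L. and Qi, Y. (2009). Maximum likelihood estimation of extreme value index for irregular cases. \emph{J. Statist. Plann. Inference} 139, 3361--3376.
\item Pitman, E.J.G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. \emph{Biometrika} 30, 391--421.
\item Smith, R.L. (1987). Estimating tails of probability distributions. \emph{Ann. Statist.} 15, 1174--1207.
\item Wang, F., Peng, L., Qi, Y. and Xu, M. (2019). Maximum penalized likelihood estimation for the endpoint and exponent of a distribution. \emph{Statist. Sinica} 29, 203--224.
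\item Zhang, J. and Stephens, M.A. (2009). A new and efficient estimation method for the generalized Pareto distribution. \emph{Technometrics} 51, 316--325.
\end{list}

\end{document}
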